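\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\real}{\mathbb{R}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\smin}{\sigma_{\min}}

\title{Spatial adaptivity of MLE for finite mixtures of normal distributions when the ratios of the scale parameters are polynomially small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard density estimator fits normal mixtures with unequal covariance matrices by maximum likelihood and selects the number of components by BIC. To keep the likelihood bounded, the ratios of the scale parameters are required to be at least $b_n$. We prove that for $b_n=1/n$ this estimator matches, up to logarithmic factors, the ideal approximation of the true density by nonnegative polynomial pieces on arbitrary simplices. The true density need only be bounded with exponential tails, and the dimension $d$ is arbitrary. In particular, the estimator attains simultaneously, up to logarithmic factors, the minimax rates for Besov densities, for densities with curved edges and for log-concave densities. For $b_n=n^{-a}$ this adaptivity holds if $1\le a<a_d=1+1/(2\lceil d/2\rceil)$, and it fails if $0<a<1$ or $a>a_d$.
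\end{abstract}

\section{Introduction}

A mixture of $M$ normal densities on $\real^d$ has the form
\[
 f(x;\theta)=\sum_{m=1}^M\alpha_m\,\phi(x;\mu_m,\Sigma_m).
\]
We call the square roots of the eigenvalues of $\Sigma_1,\dots,\Sigma_M$ its scale parameters. The likelihood is unbounded, because a component can collapse onto an observation.

For $d=1$, Hathaway (1985) obtained a consistent estimator by requiring all ratios of scale parameters to be at least $b$, and asked how fast $b$ may decrease with the sample size $n$. Tanaka (2006, 2009) proved that $b_n=\exp(-n^\gamma)$, $0<\gamma<1$, preserves strong consistency, for general location-scale families. In that result the true density is a mixture whose number of components is known.

Consistency does not tell us which bound to use, since nearly every sequence $b_n\to0$ gives it. In applications, moreover, $M$ is usually selected by BIC, and the fitted mixture estimates a density that need not be a finite mixture (Roeder and Wasserman, 1997; Fraley and Raftery, 2002). Unequal scales are allowed in the hope that the components will adjust themselves to peaks, edges and flat regions. We prove that they do so at nearly optimal rates, and we determine the powers $b_n=n^{-a}$ for which this happens, apart from one endpoint. The only such power that works in every dimension is $1/n$.

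The closest statistical result that we know is due to Maugis-Rabusseau and Michel (2013). They prove adaptivity of a penalized maximum likelihood estimator for univariate densities with locally H\"older logarithm. They use bounded parameter sets and a penalty with a sufficiently large constant. Bayesian results under H\"older conditions are given by Kruijer et al.\ (2010), Shen et al.\ (2013) and Naulet and Rousseau (2016). Lecestre (2023) proves Hellinger oracle inequalities for mixtures, with $\rho$-estimators in place of maximum likelihood. Our results concern BIC with its usual constant, impose no bound on the parameters other than the ratio constraint, and cover inhomogeneous smoothness and discontinuities.

Two ingredients have clear precedents. We bound the risk through code lengths and randomized rounding, following Barron and Cover (1991), Zhang (2006) and Barron et al.\ (2008). The difficulty here is to find a code that is no longer than the BIC penalty. Our approximation lemma extends to weighted simplices the theorem of Liu et al.\ (2022) that the indicator of an interval is approximated by $O(\log^2(1/\epsilon))$ Gaussians with positive coefficients. For approximation with signed coefficients see Hangelbroek and Ron (2010).

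Section~\ref{sec:not} defines the estimator and lists the known facts that we use. The theorems are stated in section~\ref{sec:main} and proved in section~\ref{sec:proof}. Section~\ref{sec:concl} discusses what remains open.

\section{Notation and definitions}\label{sec:not}

\subsection{Notation}

Let $x_1,\dots,x_n$ be independent with density $f_0$ and distribution $P_0$. Write $\ell(f)=\sum_i\log f(x_i)$. For $E\subset\real^d$, let $|E|$ be its volume and $R_n(E)$ the number of observations in it. Put
\[
 \kappa=\frac{(d+1)(d+2)}4,\qquad
 \nu=\max_{0\le l<d}(l+1)(d-l)=\Big\lfloor\frac{(d+1)^2}4\Big\rfloor,\qquad
 a_d=\frac\kappa\nu=1+\frac1{2\lceil d/2\rceil}.
\]
A weighted normal component has $2\kappa$ parameters.

Let $\smin$ and $\smax$ be the smallest and the largest scale parameter of a mixture. Let $\mathscr G_{M,b}$ be the set of mixtures with $M$ components and $\smin/\smax\ge b$. The estimator $(\hat M,\hat f)$ is any maximizer of the BIC criterion
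\begin{equation}\label{eq:bic}
 \ell(f)-\kappa M\log n,\qquad f\in\mathscr G_{M,b_n},\quad 1\le M\le n/2 .
\end{equation}
A maximizer exists when the observations are distinct (Hathaway, 1985; Garc\'ia-Escudero et al., 2015). Its weights are positive, since deleting an empty component lowers the penalty.

For nonnegative integrable functions put $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We use the elementary inequalities
\begin{equation}\label{eq:hell}
 h^2(f,g)\le\|f-g\|_1,\qquad
 h^2\Big(\sum f_j,\sum g_j\Big)\le\sum h^2(f_j,g_j),\qquad
 h\Big(f,\frac g{\int g}\Big)\le2h(f,g),
\end{equation}
where in the last one $f$ is a density.

\subsection{Spatial adaptivity of estimators}

Let $S\subset\real^d$ be a nondegenerate simplex with barycentric coordinates $\lambda_0,\dots,\lambda_d$. A \emph{piece} of degree at most $r$ is a function
\[
 \beta\,1_S(x)\prod_{j=0}^d\lambda_j(x)^{k_j},\qquad \beta\ge0,\quad k_j\in\{0,1,\dots\},\quad \sum_jk_j\le r .
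\]
Let $\mathscr P_{K,r}$ be the set of sums of at most $K$ such pieces. The simplices may have any position and shape, and may overlap. Each $\lambda_j$ is a nonnegative combination of the barycentric coordinates of any simplex contained in $S$. Hence the restriction of a piece to a polytope with a bounded number of facets is a sum of a bounded number of pieces. Define
\[
 \rho_{n,r}(f_0)=\inf_{K\ge1}\ \inf_{g\in\mathscr P_{K,r}}\Big\{h^2(f_0,g)+\frac Kn\Big\}.
\]
This is the best balance between squared bias and number of parameters per observation when the simplices are chosen with knowledge of $f_0$.

\begin{assumption}\label{ass}
$f_0(x)\le L\exp(-|x|/L)$ for all $x$, where $L\ge1$ is a constant.
\end{assumption}

\begin{definition}
An estimator $\hat f$ is spatially adaptive if, for every $r$ and every $f_0$ satisfying assumption~\ref{ass}, there is $C$ such that almost surely $h^2(f_0,\hat f)\le(\log n)^C\rho_{n,r}(f_0)$ for all large $n$.
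\end{definition}

The estimator (\ref{eq:bic}) does not use $L$ or $r$. Below, $C$ and $c$ are positive constants that may change from line to line. They depend only on $d$, $L$ and the fixed quantities in the statement at hand, such as $a$ and $r$. The sample size is assumed to exceed such a constant.

\subsection{Preliminaries}

We use the following known results.

\begin{enumerate}
\item[(P1)] With probability at least $1-n^{-2}$, every ellipsoid $E$ satisfies $R_n(E)\le2nP_0(E)+C\log n$. This follows from the relative deviation inequality of Vapnik and Chervonenkis; see Boucheron et al.\ (2005).

\item[(P2)] Suppose that a function is holomorphic and bounded by $B$ within distance $\pi/8$ of a real interval of length at most one. Then the Gauss--Legendre rule with $j$ nodes, whose weights are positive, integrates it with error at most $CBe^{-cj}$ (Trefethen, 2013, chapter 19).

\item[(P3)] Let $1\le p\le2$ and $s'=s-d(1/p-1/2)>0$. Let $e(Q)$ be the $L^2(Q)$ distance from $f$ to the polynomials of degree at most $\lfloor s\rfloor$. Then, summing over the dyadic cubes of side $2^{-j}$ in $[0,1]^d$,
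\[
 \Big(\sum_Qe(Q)^p\Big)^{1/p}\le C2^{-js'}\|f\|_{B^s_{p,\infty}([0,1]^d)} .
\]
This follows by telescoping from the description of Besov spaces by local polynomial approximation (DeVore and Popov, 1988).

\item[(P4)] For a convex body $\Omega\subset\real^d$ and $x\in\Omega$, let $\mathcal M(x)=(\Omega-x)\cap(x-\Omega)$. Then
\[
 |\{x\in\Omega:|\mathcal M(x)|\le t|\Omega|\}|\le Ct^{2/(d+1)}|\Omega|\qquad(t>0),
\]
where $C$ depends only on $d$ (B\'ar\'any and Larman, 1988).
\end{enumerate}

\section{Main results}\label{sec:main}

Assumption~\ref{ass} is in force throughout. Each conclusion in this section holds for every maximizer of (\ref{eq:bic}), on an event of probability at least $1-Cn^{-2}$. It therefore holds almost surely for all large $n$. Since $h^2\le2$, the upper bounds also hold for the expected loss.

The first theorem compares $\hat f$ with the best mixture satisfying the constraint. Put
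\[
 r_n=\inf_{M\ge1}\ \inf_{g\in\mathscr G_{M,b_n}}\Big\{h^2(f_0,g)+\frac Mn\Big\}.
\]

\begin{thm}\label{thm:oracle}
Let $0<a<a_d$ and $n^{-a}\le b_n\le1$. Then
\[
 h^2(f_0,\hat f)\le C(\log n)^2r_n+\frac{(\log n)^C}n,\qquad
 \hat M\le C(\log n)\,nr_n+(\log n)^C .
\]
\end{thm}

Mixtures with all scales equal are $L^1$-dense among densities. Thus $r_n\to0$, and $\hat f$ is strongly consistent for every $f_0$. Our main theorem says that much more is true once $b_n\le1/n$.

\begin{thm}\label{thm:adapt}
Let $1\le a<a_d$ and $n^{-a}\le b_n\le1/n$. Then for every fixed $r$,
\[
 h^2(f_0,\hat f)\le(\log n)^C\rho_{n,r}(f_0).
\]
In particular $\hat f$ is spatially adaptive.
\end{thm}

For $1\le p\le\infty$ and $s>d(1/p-1/2)_+$, let $\mathscr B(s,p,L)$ be the set of functions on $[0,1]^d$ with values in $[1/L,L]$ and with $B^s_{p,\infty}([0,1]^d)$ norm at most $L$. We extend them by zero outside the cube.

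\begin{cor}\label{cor}
Under the conditions of theorem~\ref{thm:adapt}, $h^2(f_0,\hat f)\le(\log n)^C\varepsilon_n$ in each of the following cases.
\begin{enumerate}
\item[(i)] $f_0\in\mathscr B(s,p,L)$, and $\varepsilon_n=n^{-2s/(2s+d)}$.
\item[(ii)] $d\ge2$ and $f_0=f_11_\Omega+f_21_{\Omega^c}$, where $f_1,f_2\in\mathscr B(s,p,L)\cup\{0\}$ and $\Omega$ is a fixed bounded domain with $C^2$ boundary. Here $\varepsilon_n=n^{-2s/(2s+d)}+n^{-2/(d+1)}$.
\item[(iii)] $f_0$ is a mixture of a fixed number of log-concave densities. Here $\varepsilon_n=n^{-4/5}$ for $d=1$ and $\varepsilon_n=n^{-2/(d+1)}$ for $d\ge2$.
\item[(iv)] $f_0$ is a fixed finite mixture of normal densities and uniform densities on polytopes, and $\varepsilon_n=1/n$.
\end{enumerate}
\end{cor}

The first three are the known minimax rates. See Donoho et al.\ (1996) for (i), Korostelev and Tsybakov (1993) for the boundary term in (ii), and Kim and Samworth (2016) and Kur et al.\ (2019) for (iii).

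The last theorem shows that neither end of the range of exponents can be moved.

\begin{thm}\label{thm:sharp}
\begin{enumerate}
\item[(i)] Let $1/n\le b_n\le1/2$ and let $f_0$ be uniform on $[0,1]^d$. Then
\[
 (\log n)^{-C}(b_n^d/n)^{1/(d+1)}\le h^2(f_0,\hat f)\le(\log n)^C(b_n^d/n)^{1/(d+1)} .
\]
\item[(ii)] Let $a>a_d$ and $0<b_n\le n^{-a}$. Then $h^2(f_0,\hat f)\ge c$ for every $f_0$.
\end{enumerate}
\end{thm}

In (i) we have $\rho_{n,0}(f_0)\le d!/n$. Hence $b_n=n^{-a}$ does not give spatial adaptivity when $0<a<1$, and a constant bound gives only the rate $n^{-1/(d+1)}$. Part (ii) includes exponentially small bounds.

\section{Proof}\label{sec:proof}

Subsection~\ref{sec:max} describes the maximizer for an arbitrary $b_n$. Theorem~\ref{thm:oracle} is proved in subsection~\ref{sec:oracle}, and the other results are derived after it. We write $b=b_n$.

\subsection{Locating the maximizer}\label{sec:max}

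Fix $A=C\log n$ with $P_0(|x|>A)\le n^{-3}$.

\begin{lem}\label{lem:event}
With probability at least $1-Cn^{-2}$ the following hold.
\begin{enumerate}
\item[(a)] $|x_i|\le A$ for all $i$.
\item[(b)] $R_n(E)\le2nL|E|+C\log n$ for all ellipsoids $E$.
\item[(c)] If $M\le n/2$ balls of radius $\rho$ cover at least $3n/4$ observations, then $M\rho^d\ge c/\log n$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is a union bound and (b) follows from (P1). For (c), let $\rho_0^d=c/n$ with $c$ small. Given the earlier observations, $x_i$ lies within $2\rho_0$ of one of them with probability at most $1/8$. So, with probability at least $1-e^{-cn}$, this happens for fewer than $n/4$ indices. More than $n/2$ of the covered observations then have mutual distances greater than $2\rho_0$, which forces $\rho>\rho_0$. By (b), each ball contains at most $Cn\rho^d\log n$ observations, and (c) follows.
\end{proof}

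From now on we work on this event. For a positive combination $F$ of normal densities put
\[
 \Lambda(F)=\sum_i\log F(x_i)-\int F .
\]
For a density $f$, the maximum of $\Lambda(tf)$ over $t>0$ is $\Lambda(nf)=\ell(f)+n\log n-n$. Thus $F=n\hat f$ maximizes $\Lambda-\kappa M\log n$ under the constraints of (\ref{eq:bic}), with the total mass left free. Write
\[
 F=\sum_{m=1}^{\hat M}n_m\phi_m,\qquad \phi_m=\phi(\cdot\,;\mu_m,\Sigma_m),\qquad w_{im}=\frac{n_m\phi_m(x_i)}{F(x_i)} .
\]
Let $\hat\tau_m\in[b,1]$ be the smallest scale of the $m$-th component divided by $\smax$.

\begin{lem}\label{lem:max}
Every maximizer has the following properties.
\begin{enumerate}
\item[(a)] $n_m=\sum_iw_{im}\ge1/2$.
\item[(b)] $|\mu_m|\le A$ and $\smax\le2A$.
\item[(c)] $n_m\le(\log n)^C(1+n\hat\tau_m)$.
\item[(d)] $\hat M\smax^d\ge c_0/\log n$ for a constant $c_0>0$.
\end{enumerate}
\end{lem}

\begin{proof}
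Differentiation in $n_m$ and $\mu_m$ gives $n_m=\sum_iw_{im}$ and $n_m\mu_m=\sum_iw_{im}x_i$. Hence $|\mu_m|\le A$. If $n_m<1/2$, deleting the component changes $\Lambda$ by $\sum_i\log(1-w_{im})+n_m\ge-n_m$ and saves the penalty $\kappa\log n$. This contradiction proves (a).

Let $e$ belong to an orthonormal eigenbasis of $\Sigma_m$, with scale $\sigma$. The derivative of $\Lambda$ with respect to $\log\sigma$ is
\[
 \partial_{m,e}=\sum_iw_{im}\big\{\langle x_i-\mu_m,e\rangle^2/\sigma^2-1\big\}.
\]
We use three variations that preserve the ratio constraint.

First, all scales equal to $\smax$ may be decreased together. If $\smax>2A$, all the corresponding derivatives are negative. This is impossible at a maximizer, so (b) holds.

Second, if $\hat\tau_m<1$, the smallest scale $\sigma=\hat\tau_m\smax$ of component $m$ may be increased, so $\partial_{m,e}\le0$ for its direction $e$. By Markov's inequality, at least $n_m/2$ observations satisfy $\langle x_i-\mu_m,e\rangle^2\le2\sigma^2$. They lie in an ellipsoid of volume at most $C\sigma A^{d-1}\le C\hat\tau_mA^d$, and lemma~\ref{lem:event}(b) gives (c). If $\hat\tau_m=1$, then (c) is trivial.

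Third, all scales may be multiplied by a common factor. This gives
\[
 \sum_{i,m}w_{im}(x_i-\mu_m)^T\Sigma_m^{-1}(x_i-\mu_m)=nd .
\]
So at least $3n/4$ observations lie within $2\sqrt d\,\smax$ of some mean. Lemma~\ref{lem:event}(c) gives (d).
\end{proof}

\subsection{Proof of theorem~\ref{thm:oracle}}\label{sec:oracle}

We describe the $m$-th component by a code of length about $\kappa\log n_m+\nu\log(1/\hat\tau_m)$. By lemma~\ref{lem:max}(c), the two terms cannot both be large. This keeps their sum below the BIC penalty for all but a few components.

\subsubsection{Step 1 : Rounding one component}

Let $\bar\sigma$, $N\ge1$ and $\tau\le1$ be integer powers of two, and let $o\in\bar\sigma\mathbb Z^d$. We say that $\beta\phi(\cdot\,;\mu,\Sigma)$ has type $(\bar\sigma,o,N,\tau)$ if $N/2\le\beta\le N$, $\mu\in o+[0,\bar\sigma)^d$, and all its scales lie in $[\tau\bar\sigma/4,\bar\sigma]$.

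\begin{lem}\label{lem:round}
For each type there is a set $\mathcal Q(\bar\sigma,o,N,\tau)$ of at most $CN^\kappa\tau^{-\nu}\log^d(2/\tau)$ strictly concave quadratic polynomials with the following property. If $e^q$ has this type, there is a random element $q'$ of the set such that
\[
 \mathrm E\,q'=q,\qquad \mathrm E\int e^{q'}\le\int e^q+1,\qquad h^2(e^q,e^{q'})\le1\ \text{ for every outcome}.
\]
\end{lem}

\begin{proof}
We first choose affine coordinates from a small list. By Cholesky factorization with pivoting, after a permutation of the coordinates we have $\Sigma=BD^2B^T$. Here $B$ is unit lower triangular with entries in $[-1,1]$, and $D$ is diagonal with nonincreasing entries in $[\tau\bar\sigma/4,\bar\sigma]$. Round these entries up to powers of two, obtaining $T=\mathrm{diag}(t_1,\dots,t_d)$, and put $t_0=\bar\sigma$.

Integer row operations give $T^{-1}BT=\Gamma V$, where $\Gamma$ and $V$ are unit lower triangular, $\Gamma$ is integral, and $V$ has entries in $[0,1]$. The matrices $B^{-1}$ and $V^{-1}$ have bounded entries. Put $W=T\Gamma$, and let $k\in\mathbb Z^d$ be the coordinatewise integer part of $W^{-1}(\mu-o)$. From $\Gamma=T^{-1}BTV^{-1}$ and $W^{-1}=VT^{-1}B^{-1}$ we obtain
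\[
 |\Gamma_{ji}|\le Ct_i/t_j\quad(i<j),\qquad |k_j|\le Ct_0/t_j .
\]
There are at most $C\log^d(2/\tau)$ choices of the permutation and of $T$. Given these, the number of pairs $(\Gamma,k)$ is at most
\[
 C\prod_{0\le i<j\le d}\frac{t_i}{t_j}
 =C\prod_{l=0}^{d-1}\Big(\frac{t_l}{t_{l+1}}\Big)^{(l+1)(d-l)}\le C\tau^{-\nu}.
\]

In the coordinate $z=W^{-1}(x-o)-k$, the component has mean in $[0,1)^d$ and covariance $V(T^{-1}D)^2V^T$, whose eigenvalues lie in $[c,C]$. Hence
\[
 q(x)=\log(N/\det W)+u(z),
\]
where the $2\kappa$ coefficients of the quadratic $u$ are bounded by $C$, and $u(z)\le C-c|z|^2$.

Round each coefficient at random, without bias, to a neighbouring multiple of $\delta=c'N^{-1/2}$, where $c'$ is a small constant. This gives $u'$ and $q'$. Over all $u$ there are at most $CN^\kappa$ possible values of $u'$. We have $\mathrm E(u'-u)=0$ and $|u'-u|\le C\delta(1+|z|^2)$. By Taylor's formula, both $\mathrm E\int e^{q'}-\int e^q$ and $h^2(e^q,e^{q'})$ are at most
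\[
 CN\delta^2\int(1+|z|^2)^2\exp\{u(z)+C\delta(1+|z|^2)\}\,dz .
\]
For small $c'$ this is at most one, and $u'$ is strictly concave.
\end{proof}

\subsubsection{Step 2 : Bounding the likelihood of the rounded mixtures}

A \emph{description} consists of an integer $1\le M\le n$, a power of two $\bar\sigma\le4A$ with $M\bar\sigma^d\ge c_0/\log n$, and $M$ quadruples $(o_m,N_m,\tau_m,q_m)$ with $q_m\in\mathcal Q(\bar\sigma,o_m,N_m,\tau_m)$. We require that $N_m\le2n$, that $\tau_m\ge b$, that the cell $o_m+[0,\bar\sigma)^d$ meets $\{|x|\le A\}$, and that the $o_m$ are in lexicographic order. The description defines
\[
 G=\sum_me^{q_m},\qquad g=\frac G{\int G},\qquad
 \Delta=\sum_{m=1}^M\Big\{\kappa\log N_m+\nu\log\frac1{\tau_m}+C_0\log\log n\Big\}.
\]

We claim that the sum of $e^{-\Delta}$ over all descriptions is at most one when the constant $C_0$ is large. Given $M$ and $\bar\sigma$, the number of cells is $J\le C(A/\bar\sigma)^d\le M(\log n)^C$. The number of sorted lists $(o_m)$ is therefore at most
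\[
 \binom{J+M}M\le\{e(1+J/M)\}^M\le(\log n)^{CM}.
\]
By lemma~\ref{lem:round} and $b\ge n^{-a}$, for each cell we have
\[
 \sum_{N,\tau}\#\mathcal Q(\bar\sigma,o,N,\tau)\,N^{-\kappa}\tau^\nu\le(\log n)^C .
\]
There are at most $C\log n$ values of $\bar\sigma$. So the sum is at most $C\log n\sum_{M\ge1}(\log n)^{(C-C_0)M}$, which proves the claim.

Let $\gamma=1-1/\log n$. H\"older's inequality gives
\[
 \int g^\gamma f_0^{1-\gamma}\le\Big(\int\sqrt{gf_0}\Big)^{2(1-\gamma)}\le\exp\{-h^2(f_0,g)/\log n\}.
\]
Apply Markov's inequality to $\prod_i\{g(x_i)/f_0(x_i)\}^\gamma$ and sum over the descriptions. With probability at least $1-n^{-2}$, all of them satisfy
\begin{equation}\label{eq:mdl}
 \frac{nh^2(f_0,g)}{\log n}\le\Delta+2\log n-\gamma\{\ell(g)-\ell(f_0)\}.
\end{equation}

\subsubsection{Step 3 : Comparing the code length with the penalty}

Consider a maximizer. Round $\smax$, $\max(n_m,1)$ and $\hat\tau_m$ up to powers of two $\bar\sigma$, $N_m$ and $\tau_m$, and apply lemma~\ref{lem:round} to each component. By lemma~\ref{lem:max}, every outcome is a description, after the components are sorted.

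The function $(y_m)\mapsto\log\sum_me^{y_m}$ is convex. Hence Jensen's inequality gives $\mathrm E\,\Lambda(G)\ge\Lambda(F)-\hat M$, where the expectation is over the rounding. Fix an outcome with $\Lambda(G)\ge\Lambda(F)-\hat M$. From $\Lambda(ng)\ge\Lambda(G)$ and (\ref{eq:hell}),
\begin{equation}\label{eq:close}
 \ell(g)\ge\ell(\hat f)-\hat M,\qquad h^2(\hat f,g)\le4\hat M/n .
\end{equation}

Let $\Delta_m$ be the $m$-th summand of $\Delta$. If $n\hat\tau_m\le1$, lemma~\ref{lem:max}(c) gives $N_m\le(\log n)^C$, and so
\[
 \Delta_m\le\nu a\log n+C\log\log n .
\]
If $n\hat\tau_m>1$, it gives $1/\tau_m\le(\log n)^Cn/n_m$, and so
\[
 \Delta_m\le\kappa\log n-(\kappa-\nu)\log(n/n_m)+C\log\log n .
\]
Recall that $\nu a<\kappa$ and $\nu<\kappa$. It follows that $\Delta_m\le\kappa\log n-\kappa-6$ unless $n_m\ge n/(\log n)^C$. Since $\sum_m n_m=n$, there are at most $(\log n)^C$ exceptions, and each has $\Delta_m\le C\log n$. As $\kappa\log n-\kappa=\gamma\kappa\log n$, we obtain
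\begin{equation}\label{eq:code}
 \Delta\le\hat M(\gamma\kappa\log n-6)+(\log n)^C .
\end{equation}

Put $\Pi=\ell(f_0)-\ell(\hat f)+\kappa\hat M\log n$. By (\ref{eq:close}), $h^2(f_0,\hat f)\le2h^2(f_0,g)+8\hat M/n$. Combining this with (\ref{eq:mdl})--(\ref{eq:code}) yields
\begin{equation}\label{eq:basic}
 \frac{nh^2(f_0,\hat f)}{2\log n}+\hat M\le\gamma\Pi+(\log n)^C .
\end{equation}

\subsubsection{Step 4 : Constructing a competitor}

The theorem is trivial if $r_n\ge1/\log n$. Otherwise fix a nonrandom $g\in\mathscr G_{M,b}$ with $\eta+M/n\le2r_n$, where $\eta=h^2(f_0,g)$. Then $g$ gives mass at least $1/2$ to a fixed ball, so its smallest scale $\sigma$ is at most $C$.

Closeness in Hellinger distance does not bound $\ell(g)$ from below. We therefore give each badly fitted observation a component of its own. Let $H=\{g<f_0/4\}$. Then $P_0(H)\le4\eta$. Outside $H$ we have $(f_0-g)^2/g\le9(\sqrt{f_0}-\sqrt g)^2$, whence
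\[
 P_0(H)+\int_{H^c}\frac{f_0^2}g
 =1+\int_{H^c}\frac{(f_0-g)^2}g-P_0(H)+\int_Hg\le1+9\eta .
\]
Two exponential Markov inequalities show that, with probability at least $1-2n^{-2}$,
\[
 R_n(H)\le8n\eta+2\log n,\qquad
 \sum_{x_i\notin H}\log\frac{f_0(x_i)}{g(x_i)}\le9n\eta+2\log n .
\]
Define
\[
 \tilde g=\frac{ng+\sum_{x_i\in H}\phi(\cdot\,;x_i,\sigma^2I)}{n+R_n(H)} .
\]
This mixture satisfies the ratio constraint and has $M+R_n(H)\le n/2$ components. We have $\tilde g\ge ge^{-R_n(H)/n}$ everywhere, and $f_0/\tilde g\le Cn$ at the observations in $H$. Since $\hat f$ maximizes (\ref{eq:bic}),
\[
 \Pi\le\ell(f_0)-\ell(\tilde g)+\kappa\{M+R_n(H)\}\log n\le C(nr_n+\log n)\log n .
\]
Substitution in (\ref{eq:basic}) proves theorem~\ref{thm:oracle}. \qed

\subsection{Proof of theorem~\ref{thm:adapt}}\label{sec:adapt}

\subsubsection{Step 1 : Approximating one piece}

\begin{lem}\label{lem:piece}
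Let $v=1_S\prod_j\lambda_j^{k_j}$ have degree at most $r$, and let $0<\epsilon<1/2$. There is a positive combination $G$ of at most $C\log^{2d+2}(1/\epsilon)$ normal densities, with all scales at most $C\,\mathrm{diam}(S)$, such that $\|G-v\|_1\le C\epsilon|S|$.
\end{lem}

\begin{proof}
Let $T=8\log(1/\epsilon)$. For $0\le k\le r$ and $t\in\real$ put
\[
 I_k(t)=c_k\int_{\epsilon/2}^2\mu^ke^{-T(t/\mu-1)^2}\frac{d\mu}\mu,\qquad
 c_k^{-1}=\int_{1/2}^2y^{-k-1}e^{-T(y-1)^2}dy .
\]
Then $c_k\le C\sqrt T$. The values of $\mu$ with $t/\mu\notin[1/2,2]$ contribute at most $CT^{3/2}e^{-T/4}\le C\epsilon$. The other values contribute exactly $t^k$ if $\epsilon\le t\le1$, nothing if $t\le0$, and at most $4^k$ for every $t$.

Use $\log\mu$ as the variable of integration. If $|\mathrm{Im}\log\mu|\le\pi/8$ and $\zeta=t/\mu$, then
\[
 \mathrm{Re}\,(\zeta-1)^2\ge|\zeta|^2/\sqrt2-2|\zeta|+1\ge-1 .
\]
So the integrand is bounded by $Ce^T$ within distance $\pi/8$ of the range of integration, uniformly in $t\in\real$. Divide this range into $O(T)$ intervals of length at most one, and apply (P2) with $CT$ nodes on each. We obtain a positive combination $G_k$ of $O(T^2)$ functions $e^{-T(t/\mu-1)^2}$, $0<\mu\le2$, with $\|G_k-I_k\|_\infty\le\epsilon$. Its coefficients sum to at most $CT^{3/2}$, so $G_k(t)\le CT^{3/2}e^{-Tt^2/9}$ for $|t|\ge6$. In summary, $0\le G_k\le C$ and
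\[
 |G_k(t)-t^k|\le C\epsilon\quad(\epsilon\le t\le1),\qquad
 G_k(t)\le C\epsilon e^{-|t|}\quad(t\le0\text{ or }t\ge6).
\]

Put $G(x)=\prod_{j=0}^dG_{k_j}(\lambda_j(x))$. Where all $\lambda_j\ge\epsilon$, we have $|G-v|\le C\epsilon$. The rest of $S$ has volume at most $C\epsilon|S|$. Outside $S$ some $\lambda_j$ is negative, and $G\le C\epsilon\exp(-\max_j|\lambda_j|)$. Integration gives $\|G-v\|_1\le C\epsilon|S|$.

Expanding the product gives $O(T^{2d+2})$ terms. Each is the exponential of a quadratic polynomial whose second order part at $y$ is at most
\[
 -\frac14\sum_j\langle\nabla\lambda_j,y\rangle^2\le-\frac{c|y|^2}{\mathrm{diam}(S)^2}.
\]
So each term is a multiple of a normal density with scales at most $C\,\mathrm{diam}(S)$.
\end{proof}

\subsubsection{Step 2 : Imposing the ratio constraint}

Let $g\in\mathscr P_{K,r}$. Restrict it to $[-A,A]^d$. This leaves at most $CK$ pieces and increases $h^2(f_0,g)$ by at most $1/n$. For $t,v\ge0$,
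\[
 (\sqrt{t+v}-\sqrt{f_0})^2-(\sqrt t-\sqrt{f_0})^2\ge v-2\sqrt{vf_0}\ge v/2-2L .
\]
Hence deleting a piece $v$ on a simplex $S$ with $\int v>4L|S|$ decreases $h^2(f_0,g)$. We may therefore assume that all coefficients $\beta$ are at most $C$. We may also assume $g\ne0$, since otherwise $h^2(f_0,g)=1$ and the bound on $r_n$ below is trivial.

Apply lemma~\ref{lem:piece} with $\epsilon=1/n$ to each piece and let $G$ be the resulting sum. Its scales are at most $\sigma_1=CA$, and $\|G-g\|_1\le CKA^d/n$. Let $\sigma_0=2\sigma_1/n$ and $\phi_0=\phi(\cdot\,;0,\sigma_0^2I)$. All scales of $G*\phi_0$ lie in $[\sigma_0,2\sigma_1]$, so their ratios are at least $1/n\ge b$.

A piece $v$ is log-concave, hence unimodal on every line. Since it is bounded by $C$ and supported in $[-A,A]^d$, we have $\|v(\cdot+y)-v\|_1\le C|y|A^{d-1}$. Therefore
\[
 \|G*\phi_0-g\|_1\le\|G-g\|_1+\|g*\phi_0-g\|_1\le CKA^d/n .
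\]
Normalizing $G*\phi_0$ and using (\ref{eq:hell}), we obtain
\[
 r_n\le Ch^2(f_0,g)+CK(\log n)^{2d+2}/n .
\]
Take the infimum over $K$ and $g$, and apply theorem~\ref{thm:oracle}. \qed

\subsection{Proof of corollary~\ref{cor}}

The next lemma uses the adaptive subdivision of Birman and Solomjak (1967).

\begin{lem}\label{lem:besov}
Let $f\in\mathscr B(s,p,L)$ and $0<\delta\le1$. There are a partition of $[0,1]^d$ into $K\le C\delta^{-d/(2s+d)}$ dyadic cubes and a function $g$ with $h^2(f,g)\le CK\delta$, such that on each cube $g$ is a sum of at most $C$ pieces of degree at most $\lfloor s\rfloor$.
\end{lem}

\begin{proof}
We may assume $p\le2$, since $B^s_{p,\infty}\subset B^s_{2,\infty}$ for $p>2$. Starting from the unit cube, split a cube $Q$ whenever $e(Q)^2>\delta$. By (P3) and $d+s'p=p(s+d/2)$, the number of splits is at most
\[
 \sum_{j\ge0}\min\{2^{jd},\,C2^{-js'p}\delta^{-p/2}\}\le C\delta^{-d/(2s+d)} .
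\]
It remains to achieve squared Hellinger error $Ce(Q)^2$ on each final cube. Let $c'$ be a small constant. If $e(Q)^2\ge c'|Q|$, take $g=0$ on $Q$.

Otherwise rescale $Q$ to the unit cube and let $u$ be the best approximating polynomial. Its coefficients, and hence its Lipschitz constant, are bounded by $C$. If $u<1/(2L)$ at some point, then $|f-u|\ge1/(4L)$ on a set of volume at least $c$, which is impossible for small $c'$. Thus $u\ge1/(2L)$. On every simplex of a sufficiently fine fixed triangulation, the Bernstein coefficients of $u$ are close to its values, and so are positive. Hence $u$ is a sum of at most $C$ pieces. Finally, $(\sqrt f-\sqrt u)^2\le L(f-u)^2$.
\end{proof}

\noindent\textbf{Case (i).} Use lemma~\ref{lem:besov} with $\delta=1/n$ and theorem~\ref{thm:adapt}.

\medskip\noindent\textbf{Case (ii).} Apply lemma~\ref{lem:besov} with $\delta=1/n$ to each nonzero $f_j$, and take the common refinement of the partitions. Its size is at most the sum of their sizes. Split the cubes meeting $\partial\Omega$ until their sides are at most $t=n^{-1/(d+1)}$. This adds $O(t^{1-d})$ cubes.

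In each cube meeting $\partial\Omega$, replace $\Omega$ by the tangent half-space at a boundary point in that cube. Only points within $Ct^2$ of $\partial\Omega$ change sides, and they have volume $O(t^2)$. Use the approximations of $f_1$ and $f_2$ on the respective sides. Since $t^{1-d}/n=t^2$, we obtain $\rho_{n,\lfloor s\rfloor}(f_0)\le C\varepsilon_n$.

\medskip\noindent\textbf{Case (iii).} By (\ref{eq:hell}) it suffices to approximate one weighted component $f=e^{-\psi}\le f_0$, with $\psi$ convex. The convex set $\Omega=\{f\ge1/n\}$ has volume at most $C(\log n)^d$, and the mass of $f$ outside it is at most $C(\log n)^d/n$. We may assume $|\Omega|>0$. On $\Omega$ we have $|\psi|\le\log n$. Let
\[
 \Omega'=\{x\in\Omega:|\mathcal M(x)|\ge|\Omega|/n\}.
\]
By (P4), the mass of $f$ on $\Omega\setminus\Omega'$ is at most $(\log n)^Cn^{-2/(d+1)}$.

We cover $\Omega'$ by the standard packing argument for the Macbeath regions $x+\mathcal M(x)$. By convexity, if $y\in x+\vartheta\mathcal M(x)$ and $0<\vartheta<1$, then
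\begin{equation}\label{eq:mac}
 (1-\vartheta)\mathcal M(x)\subset\mathcal M(y)\subset(1+\vartheta)\mathcal M(x).
\end{equation}
John's theorem gives a constant $\vartheta=\vartheta(d)>0$ and centred parallelotopes $P(x)$ with $4\vartheta\mathcal M(x)\subset P(x)\subset\frac12\mathcal M(x)$. Choose a maximal family of points $y_i\in\Omega'$ for which the sets $y_i+\vartheta\mathcal M(y_i)$ are disjoint, and put $U_i=y_i+P(y_i)$.

By (\ref{eq:mac}) and maximality, the $U_i$ cover $\Omega'$. If $U_i$ meets $U_j$, then $\frac13\mathcal M(y_i)\subset\mathcal M(y_j)\subset3\mathcal M(y_i)$. Comparing volumes shows that each $U_i$ meets at most $C$ others. Also $|U_i|\ge c|\Omega|/n$. By disjointness, (\ref{eq:mac}) and (P4), the number of $i$ with $t\le|U_i|/|\Omega|<2t$ is at most $Ct^{-(d-1)/(d+1)}$.

Fix such an $i$ and map $U_i$ affinely onto the unit cube. The doubled parallelotope lies in $\Omega$, so $\psi$ becomes $C\log n$-Lipschitz. Divide the cube into $O(\log^dn)$ equal subcubes such that $\psi$ is $1$-Lipschitz on each after rescaling to side one.

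On a rescaled subcube, $\tilde f=f/\max f$ takes values in $[c,1]$ and has bounded gradient. Its Hessian is a measure of bounded total mass, because $\psi$ is convex and Lipschitz. So its second differences with step $y$ are $O(|y|^2)$ in $L^1$ and $O(|y|)$ in $L^\infty$, and hence $O(|y|^{3/2})$ in $L^2$. Thus $\tilde f$ is bounded in both $B^2_{1,\infty}$ and $B^{3/2}_{2,\infty}$.

Apply lemma~\ref{lem:besov} with $\delta=\min\{1,1/(nt)\}$, using $(s,p)=(2,1)$ if $d\le2$ and $(s,p)=(3/2,2)$ if $d\ge3$. In the original coordinates, both the number of pieces on $U_i$ and $n$ times the squared error there are at most $(\log n)^C(nt)^{d/(2s+d)}$. Restricting the approximation to $U_i\setminus\bigcup_{j<i}U_j$ multiplies the number of pieces by at most a constant. Summing over $i$, and over the powers of two $t\in[c/n,1]$, gives
\[
 n\rho_{n,2}(f_0)\le(\log n)^C\Big\{n^{(d-1)/(d+1)}+\sum_tt^{-(d-1)/(d+1)}(nt)^{d/(2s+d)}\Big\}.
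\]
For $d=1$ each term is at most $Cn^{1/5}$. For $d\ge2$ our choices of $s$ satisfy $d/(2s+d)\le(d-1)/(d+1)$, so each term is at most $Cn^{(d-1)/(d+1)}$. Theorem~\ref{thm:adapt} gives (iii).

\medskip\noindent\textbf{Case (iv).} The uniform components form a fixed sum of pieces of degree zero. Approximate this sum as in subsection~\ref{sec:adapt}. For large $n$ the interval $[\sigma_0,2\sigma_1]$ contains the scales of the normal components, which can therefore be added unchanged. Hence $r_n\le(\log n)^C/n$, and theorem~\ref{thm:oracle} applies. \qed

\subsection{Proof of theorem~\ref{thm:sharp}}

\subsubsection{Bounds that are too large}

Put $\varepsilon=(b^d/n)^{1/(d+1)}$ and $J=\lceil(nb)^{1/(d+1)}\rceil$. Both $b/J$ and $J^d/n$ are of order $\varepsilon$. Divide the unit cube into $d!J^d$ simplices of diameter at most $\sqrt d/J$, and apply lemma~\ref{lem:piece} with $\epsilon=1/n$ to each. The sum $G$ has scales at most $\sigma_1=C/J$, and $\|G-f_0\|_1\le C/n$.

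Convolve $G$ with the spherical normal density of scale $2b\sigma_1$. The ratios of the scales are then at least $2b/\sqrt{1+4b^2}\ge b$, and the $L^1$ error is at most $C/n+Cb/J$. So $r_n\le(\log n)^C\varepsilon$. Theorem~\ref{thm:oracle} gives the upper bound, and also $\hat M\le(\log n)^CJ^d$.

By lemma~\ref{lem:max}(d) and the ratio constraint, all scales of $\hat f$ are at least $\sigma=\varepsilon(\log n)^{-C}\ge n^{-2}$. Let $z=|\Sigma_m^{-1/2}(x-\mu_m)|$. Then
\[
 |\nabla\phi_m(x)|\le z\phi_m(x)/\sigma\le\sigma^{-d-1}ze^{-z^2/2}.
\]
The last expression is at most one for $z\ge Z=C\sqrt{\log n}$. Hence $|\nabla\hat f|\le(Z/\sigma)(1+\hat f)$, so $\log(1+\hat f)$ is $Z/\sigma$-Lipschitz.

Put $\delta=\sigma/(10Z)$. For $x\in(0,\delta)\times[0,1]^{d-1}$, the point $x'=x-(\delta,0,\dots,0)$ lies outside the cube. Since $\log(6/5)>1/10$, we cannot have both $\hat f(x)\ge1/2$ and $\hat f(x')\le1/4$. But $f_0(x)=1$ and $f_0(x')=0$. Integrating over $x$ gives $h^2(f_0,\hat f)\ge c\delta$, which proves (i).

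\subsubsection{Bounds that are too small}

We first show that the maximal likelihood is very large. Cover $\{|x|\le A\}$ by $J\le n/\log n$ disjoint cubes of side $\sigma$, where $\sigma^d=CA^d(\log n)/n$. Choose $l<d$ with $(l+1)(d-l)=\nu$. We can form $K=\lfloor n/(4d)\rfloor$ disjoint groups of $l+1$ observations, each group lying in one cube.

Place a spherical component of scale $\sigma$ at the centre of each cube. For each group, place a component centred at one of its points, with scale $\sigma$ along an $l$-dimensional affine subspace containing the group and scale $b\sigma$ across it. Give these $J+K\le n/2$ components equal weights. The resulting density is at least $(\log n)^{-C}$ at every observation, and at least $(\log n)^{-C}b^{-(d-l)}$ at every member of a group. Comparison in (\ref{eq:bic}) gives
\begin{equation}\label{eq:large}
 \ell(\hat f)\ge K\{\nu\log(1/b)-\kappa\log n\}-Cn\log\log n\ge3c_1n\log(1/b)
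\end{equation}
for a constant $c_1>0$, because $\log(1/b)\ge a\log n$ and $\nu a>\kappa$.

Call a component of $\hat f$ thin if $(\det\Sigma_m)^{1/2}\le n^{-1-c_1}$. Let $\eta$ be the total weight of the thin components and $f_1$ the weighted sum of the others. By lemma~\ref{lem:max}(a), at most $2\eta n$ observations satisfy $\hat f(x_i)>2f_1(x_i)$. By lemma~\ref{lem:max}(d), $\log\hat f\le d\log(1/\smin)\le C\log(1/b)$ everywhere.

For a component that is not thin, integrating lemma~\ref{lem:event}(b) over its level sets gives
\[
 \sum_i\phi_m(x_i)\le2nL+C(\log n)\max\phi_m\le Cn^{1+c_1}\log n .
\]
By Jensen's inequality, $\sum_i\log\{1+2f_1(x_i)\}\le2c_1n\log n$. Therefore
\[
 \ell(\hat f)\le2c_1n\log n+C\eta n\log(1/b).
\]
Together with (\ref{eq:large}), this gives $\eta\ge c$.

Each thin component has at least half of its mass in an ellipsoid of volume at most $Cn^{-1-c_1}$. The union $E$ of these ellipsoids satisfies $\int_E\hat f\ge\eta/2$ and $P_0(E)\le Cn^{-c_1}$. Hence $h(f_0,\hat f)\ge\sqrt{\eta/2}-Cn^{-c_1/2}\ge c$, which proves (ii). \qed

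\section{Conclusion}\label{sec:concl}

When the number of components is selected by BIC, Hathaway's question has a two-sided answer. The ratios must be allowed to reach about $1/n$, so that components can resolve edges. They must not be allowed to fall much below $n^{-a_d}$, since flat components through a few observations then outweigh the penalty. Between these limits a single estimator is nearly minimax over classes that are usually treated by separate methods, namely wavelets, edge estimators and shape constraints.

We have not decided the endpoint $a=a_d$, and we have not optimized the powers of $\log n$. Theorem~\ref{thm:sharp}(ii) uses the fact that $M$ may be of order $n$, so it does not conflict with Tanaka's theorem for fixed $M$. Our proofs require exponential tails and normal fitted components. They concern the global maximizer of (\ref{eq:bic}), and do not show that the EM algorithm finds it.

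\begin{thebibliography}{99}\small
\bibitem{BL} B\'ar\'any, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35.
\bibitem{BC} Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37.
\bibitem{BHLL} Barron, A. R., Huang, C., Li, J. Q. and Luo, X. (2008). The MDL principle, penalized likelihoods, and statistical risk. In \emph{Festschrift in Honor of Jorma Rissanen}.
\bibitem{BS} Birman, M. S. and Solomjak, M. Z. (1967). Piecewise polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73.
\bibitem{BBL} Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9.
\bibitem{DP} DeVore, R. A. and Popov, V. A. (1988). Interpolation of Besov spaces. \emph{Trans. Amer. Math. Soc.} 305.
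\bibitem{DJKP} Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. \emph{Ann. Statist.} 24.
\bibitem{FR} Fraley, C. and Raftery, A. E. (2002). Model-based clustering, discriminant analysis, and density estimation. \emph{J. Amer. Statist. Assoc.} 97.
\bibitem{GE} Garc\'ia-Escudero, L. A., Gordaliza, A., Matr\'an, C. and Mayo-Iscar, A. (2015). Avoiding spurious local maximizers in mixture modeling. \emph{Stat. Comput.} 25.
\bibitem{HR} Hangelbroek, T. and Ron, A. (2010). Nonlinear approximation using Gaussian kernels. \emph{J. Funct. Anal.} 259.
\bibitem{H} Hathaway, R. J. (1985). A constrained formulation of maximum-likelihood estimation for normal mixture distributions. \emph{Ann. Statist.} 13.
\bibitem{KS} Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.} 44.
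\bibitem{KT} Korostelev, A. P. and Tsybakov, A. B. (1993). \emph{Minimax Theory of Image Reconstruction}. Springer.
\bibitem{KRV} Kruijer, W., Rousseau, J. and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. \emph{Electron. J. Stat.} 4.
\bibitem{KDR} Kur, G., Dagan, Y. and Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.
\bibitem{Le} Lecestre, A. (2023). Robust estimation in finite mixture models. \emph{ESAIM Probab. Stat.} 27.
\bibitem{LLM} Liu, A., Li, J. and Moitra, A. (2022). Robust model selection and nearly-proper learning for GMMs. \emph{NeurIPS}; arXiv:2106.02774.
\bibitem{MM} Maugis-Rabusseau, C. and Michel, B. (2013). Adaptive density estimation for clustering with Gaussian mixtures. \emph{ESAIM Probab. Stat.} 17.
\bibitem{NR} Naulet, Z. and Rousseau, J. (2016). Tails assumptions and posterior concentration rates for mixtures of Gaussians. arXiv:1608.06536.
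\bibitem{RW} Roeder, K. and Wasserman, L. (1997). Practical Bayesian density estimation using mixtures of normals. \emph{J. Amer. Statist. Assoc.} 92.
\bibitem{STG} Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. \emph{Biometrika} 100.
\bibitem{T06} Tanaka, K. (2006). Strong consistency of MLE for finite mixtures of location-scale distributions when the ratios of the scale parameters are exponentially small. arXiv:math/0609678.
\bibitem{T09} Tanaka, K. (2009). Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when penalty is imposed on the ratios of the scale parameters. \emph{Scand. J. Stat.} 36; arXiv:0710.2183.
\bibitem{Tr} Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.
\bibitem{Z} Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34.
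\end{thebibliography}

\end{document}
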